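# THE NOISE THRESHOLD OF NON-NEGATIVE GAUSSIAN SUPER-RESOLUTION FOR POISSON SOURCES ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive point sources on the line are blurred by a Gaussian and sampled with errors at most $\delta$. Suppose that the sources form a Poisson process, their amplitudes have a regular density, and the samples form a lattice with more than two samples per source on average. We prove that the mean local error is $\exp(-(\kappa+o(1))\sqrt{\log(1/\delta)})$, with an explicit constant $\kappa$. This holds both for the worst non-negative measure consistent with the data, under the worst noise, and for the best possible estimator, under uniform random noise. Non-negativity alone therefore attains the optimal constant. The signal-to-noise threshold for recovering a field of $m$ pixels is $\exp((1+o(1))(\log m/\kappa)^2)$, which is superpolynomial at every fixed sampling rate. These results rest on a two-sided estimate for arbitrary finite sets of sources and separated samples. Up to explicit terms, the logarithm of the noise amplification at a point is its marginal cost in an assignment problem where every source claims two samples.

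*Index Terms*— Super-resolution, non-negative measures, feasibility programs, optimal matching, large deviations.

## 1. PROBLEM SETUP

Consider point sources with unknown locations $T=\{t_i\}\subset\mathbb R$ and unknown amplitudes,

$$x=\sum_i a_i\,\delta_{t_i},\qquad a_i>0. \tag{1}$$

They are observed through a Gaussian window, whose width is our unit of length, at a set of sample locations $S$:

$$y_s=\int\phi_s\,\mathrm dx+\eta_s,\qquad \phi_s(t)=e^{-(t-s)^2},\qquad |\eta_s|\le\delta. \tag{2}$$

We study all Borel measures $z$ on $\mathbb R$ that solve the Program

$$\text{find } z\ge0\ \text{ subject to }\ \Big|y_s-\int\phi_s\,\mathrm dz\Big|\le\delta\quad\text{for all } s\in S. \tag{3}$$

Eftekhari, Tanner, Thompson, Toader and Tyagi [1, 2] studied this program with the $\ell_2$ norm. We use the maximum norm so that $S$ may be infinite, and our upper bounds apply to their version as well. They showed that $2k+1$ exact samples determine $k$ sources. They also proved stability for separated sources with a pair of samples close to each one. Their error bound is a power of $\delta$ times a constant exponential in $k$.

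A long field of randomly placed sources satisfies neither hypothesis. It contains close pairs, and it contains stretches where the sources compete for too few samples. We ask how stable Program (3) is on such a field, and whether a regularizer, or even full knowledge of the distribution of $x$, could do better. Theorems 2 and 3 answer both questions. Theorem 5 identifies the quantity that replaces the requirement of two samples near each source.

### 1.1. Comparison with other techniques

Exact recovery of positive sources without separation goes back to [3, 4] and the theory of Chebyshev systems [5]. A pair of samples near each source is also required in [6], which treats separated signed sources. The sharp results on noise in [7, 8, 9, 10] concern clusters of a bounded number of sources, and they give power laws. The error here is instead dominated by long stretches of moderate excess density, and it is larger than every power of $\delta$.

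Sampling and interpolation by lattice translates of the Gaussian are understood in terms of Beurling densities [11, 12]. A Poisson set is not separated and has infinite upper Beurling density, so those interpolation theorems do not apply to it.

Several ideas below are borrowed. Dual polynomials built from determinants are classical [5], and we estimate the determinants using the formulas of Karlin and McGregor [13] and of Harish-Chandra, Itzykson and Zuber [14, 15]. Singular values are related to assignment problems in max-plus algebra [16]. That relation corresponds to a window whose width tends to zero, whereas our window is fixed. Tails of the form $e^{-c\sqrt v}$ are familiar for the area swept by a queue during a busy period [17]. Our lower bound moves $k$ sources along a curve on which $2k-1$ samples are constant, which is an analogue of the Prony curves of [18].

## 2. STABILITY FOR POISSON SOURCES

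**Conditions 1. (Poisson sources and lattice samples)**

1. Lattice samples: $S=h\mathbb Z$ for a fixed $h>0$.
2. Random sources: $T$ is a Poisson process on $\mathbb R$ of fixed intensity $\rho>0$.
3. Regular amplitudes: the $a_i$ are independent of each other and of $T$. They take values in $[a_-,a_+]\subset(0,\infty)$, where they have a common positive Lipschitz density.
4. More than two samples per source: the load $\lambda=2\rho h$ satisfies $\lambda<1$.

No separation is imposed, and the samples are not adapted to the sources.

Let $\theta$ be the positive root of $\lambda(e^\theta-1)=\theta$, and set

$$J=\theta-2+2\lambda,\qquad \kappa=\frac{\sqrt{\theta J}}{h}. \tag{4}$$

Since $J=\theta\coth(\theta/2)-2$ and $\lambda<1$, we have $0<J<\theta$. Table 1 lists some values.

| $\lambda$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| $\theta$ | 2.337 | 1.256 | 0.550 | 0.207 |
| $\kappa h$ | 1.398 | 0.568 | 0.166 | 0.038 |

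**Table 1.** The constant $\kappa$ in (4) as a function of the load.

**Definition 1. (Local error)** The error at pixel $j\in\mathbb Z$ is the local Wasserstein distance

$$d_j(z,x)=\sup\Big\{\Big|\int f\,\mathrm d(z-x)\Big| : f \text{ is 1-Lipschitz and vanishes outside } [(j-1)h,(j+1)h]\Big\}.$$

Let $D_j(\delta)$ be the supremum of $d_j(z,x)$ over all noise sequences allowed in (2) and all solutions $z$ of Program (3).

The supremum is taken over a Borel family, so $D_j(\delta)$ is a universally measurable function of $x$. An *estimator* is any measurable, possibly randomized, map from the data to locally finite signed measures. It may depend on $\delta$ and on the law of $x$. *Uniform noise* means that the $\eta_s$ are uniform on $[-\delta,\delta]$ and independent of each other and of $x$.

**Theorem 2. (Mean error of Program (3), and its optimality)** *Assume Conditions 1. Let $B(\delta)$ be the infimum of $\mathbb E\,d_0(\hat z,x)$ over all estimators $\hat z$, under uniform noise. Then*

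$$\lim_{\delta\to0}\frac{-\log\mathbb E D_0(\delta)}{\sqrt{\log(1/\delta)}}=\lim_{\delta\to0}\frac{-\log B(\delta)}{\sqrt{\log(1/\delta)}}=\kappa. \tag{5}$$

The first limit concerns the worst feasible measure under adversarial noise. The second concerns the best use of a known prior under random noise. Hence no sparsifying penalty can improve the constant $\kappa$.

The same constant locates the threshold for recovering a whole field of view.

**Theorem 3. (Noise threshold for $m$ pixels)** *Assume Conditions 1, and fix $\gamma\in(0,1)$ and $A>0$. The following hold with probability tending to one as $m\to\infty$.*

1. *If $\log(1/\delta)\ge(1+\gamma)(\log m/\kappa)^2$, then $\max_{1\le j\le m}D_j(\delta)\le m^{-A}$.*
2. *If $\log(1/\delta)\le(1-\gamma)(\log m/\kappa)^2$, the noise is uniform, and $\hat z$ is any given estimator (which may depend on $m$), then $\max_{1\le j\le m}d_j(\hat z,x)\ge(\log m)^{-13}$.*

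The field contains $k\sim\lambda m/2$ sources, so the required signal-to-noise ratio is quasi-polynomial in $k$. Polynomial precision is insufficient for any fixed number of samples per source, however large.

## 3. STABILITY FOR GENERAL SOURCE AND SAMPLE LOCATIONS

In this section and the next, $x$ is a deterministic measure (1) with $k\ge1$ sources. The set $S$ consists of $m\ge2k+1$ points at mutual distances at least $h$, and $T\cup S$ lies in an interval of length $R$. We write $2T$ for the multiset containing each source twice, and $U\pm t$ for a multiset $U$ with one copy of $t$ added or removed.

**Definition 4. (Matching cost and price)** For a multiset $U$ of at most $m$ real numbers, let

$$M(U)=\min_{\pi}\sum_{u\in U}(u-\pi(u))^2,$$

where $\pi$ assigns distinct samples to the elements of $U$. The *price* of $t\in\mathbb R$ is

$$H(t)=M(2T+t)-M(2T). \tag{6}$$

Thus each source claims two samples, and $H(t)$ is the cost of finding one more for $t$. The price can be high even when $t$ is itself a sample location, because freeing that sample may displace a long chain of sources.

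Nearness to the sources is measured by

$$P(t)=\prod_{j}\big(1-e^{-2h|t-t_j|}\big)^2,\qquad P_i=\prod_{j\ne i}\big(1-e^{-2h|t_i-t_j|}\big)^2,\qquad K_i=2(R+1)+\sum_{j\ne i}\frac4{|t_i-t_j|}.$$

With $r=\lceil R/h\rceil$, the error term $E$ is defined by

$$\Gamma(U)=\sum_{l<l'}\log\big(1+re^{-2h|u_l-u_{l'}|}\big),\qquad \Gamma_0=\sup_t\Gamma(2T+t),\qquad E=\Gamma_0+2\log m+4. \tag{7}$$

**Theorem 5. (Stability of Program (3) is governed by the price)** *In this setting, every solution $z$ of Program (3) satisfies*

$$\int P(t)\,e^{-H(t)}\,z(\mathrm dt)\le e^{E}\delta. \tag{8}$$

*For $0<\epsilon\le1/(6K_i)$ and $T_{i,\epsilon}=(t_i-\epsilon,t_i+\epsilon)$, it also satisfies*

$$|z(T_{i,\epsilon})-a_i|\le6a_iK_i\epsilon+\frac{e^{H(t_i)+E}}{h^2\epsilon^2P_i}\,\delta. \tag{9}$$

*Conversely, let $\eta=0$ and $t\notin T$. For all sufficiently small $\delta$, depending on $x$, $S$ and $t$, some solution satisfies*

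$$P(t)\,e^{-H(t)}\,z(\{t\})\ge e^{-E}\delta. \tag{10}$$

For small $\delta$, the largest false source that can appear at $t$ therefore has mass $\delta e^{H(t)}/P(t)$, within a factor $e^{\pm E}$.

The term $E$ stays bounded when sources collide. If every unit interval contains at most $\nu$ sources, summing (7) over unit intervals gives

$$E\le C(h)\,\nu k\log^2(2r). \tag{11}$$

By comparison, $H$ can be of order $k^2$ when $R$ is of order $k$. For a long field we apply Theorem 5 to a short window around the pixel of interest, where $E$ is of lower order than $\log(1/\delta)$.

## 4. PROOF OF THEOREM 5

### 4.1. Gaussian determinants

For $S'=\{s_1<\dots<s_n\}\subseteq S$ and $U=(u_1,\dots,u_n)$, put

$$F(S',U)=\frac{\det[\phi_{s_j}(u_l)]}{\prod_{l<l'}(u_{l'}-u_l)},\qquad G(U)=\prod_{l<l'}\frac{1-e^{-2h|u_l-u_{l'}|}}{|u_l-u_{l'}|}.$$

A pair of equal points contributes $2h$ to $G$. Let $c(S',U)$ be the cost of matching $U$ to $S'$ in increasing order. By convexity this is the cheapest bijection, so $M(U)=\min_{S'}c(S',U)$.

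**Lemma 6.** *The function $F(S',\cdot)$ extends to a smooth, symmetric, positive function on $\mathbb R^n$, and*

$$|\partial_{u_l}\log F(S',U)|\le2\max_{s\in S'}|s-u_l|, \tag{12}$$

$$1\le\frac{F(S',U)}{e^{-c(S',U)}\,G(U)}\le e^{\Gamma(U)}. \tag{13}$$

*Proof.* The Harish-Chandra–Itzykson–Zuber formula [14, 15] states that

$$\det[e^{2s_ju_l}]=C(S')\prod_{l<l'}(u_{l'}-u_l)\int e^{2\sum_lu_lw_l(V)}\,\mathrm dV.$$

Here $C(S')>0$, $\mathrm dV$ is Haar measure on the unitary group, and $w_l(V)$ is the $l$th diagonal entry of $V\operatorname{diag}(s_j)V^*$. This gives the extension. It also shows that $\partial_{u_l}\log F$ is an average of $2(w_l-u_l)$ with $w_l\in[s_1,s_n]$, which proves (12).

For (13), by continuity we may assume $u_1<\dots<u_n$. The Karlin–McGregor formula [13] states that

$$\Pi=e^{c(S',U)}\det[\phi_{s_j}(u_l)]$$

is the probability that independent Brownian bridges from $u_l$ to $s_l$, on the time interval $[0,1/2]$, never meet. Write these bridges as $b_l(\tau)+(1-2\tau)u_l+2\tau s_l$, where each $b_l$ is a bridge from $0$ to $0$. This shows that $\Pi$ is nondecreasing in every gap $s_{l+1}-s_l$.

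When all gaps equal $h'$, the Vandermonde formula in the variables $e^{2h'u_l}$ gives

$$\Pi=\prod_{l<l'}\big(1-e^{-2h'(u_{l'}-u_l)}\big).$$

The actual gaps lie between $h$ and $rh$. Comparing with these two cases and using $(1-p^r)/(1-p)\le1+rp$ for $0<p<1$ proves (13). ∎

If $|S'|=|U|+1$, expansion of the determinant along its last column gives the dual polynomial

$$q_{S',U}(t):=F(S',U+t)\prod_{u\in U}(t-u)=\sum_{s\in S'}\pm F(S'\setminus\{s\},U)\,\phi_s(t). \tag{14}$$

By continuity this identity also holds when $U$ has repeated points. For any $q=\sum b_s\phi_s$ and any solution $z$,

$$\Big|\int q\,\mathrm d(z-x)\Big|\le2\delta\|b\|_1. \tag{15}$$

Set $F_0=e^{-M(2T)}G(2T)$. By (13), $F(S',2T)\le e^{\Gamma_0}F_0$ whenever $|S'|=2k$.

### 4.2. Away from the sources

Fix an optimal matching $\pi$ of $2T$, with image $S_0$. We claim that $2T+t$ has an optimal matching whose image is $S_0\cup\{s\}$ for some $s\notin S_0$.

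To see this, let $\pi'$ be optimal for $2T+t$. The component of the added point in the symmetric difference of $\pi$ and $\pi'$ is an alternating path ending at a sample outside $S_0$. Exchanging $\pi$ and $\pi'$ along this path produces matchings of $2T+t$ and of $2T$ with the same total cost as before. Both must be optimal, and the claim follows.

Define

$$q=F_0^{-1}\sum_{s\in S\setminus S_0}q_{S_0\cup\{s\},\,2T}.$$

Every summand is non-negative and vanishes on $T$. By (13), the summand supplied by the claim gives $q(t)\ge P(t)e^{-H(t)}$. By (14), the coefficients of $q$ satisfy $\|b\|_1\le m^2e^{\Gamma_0}$. Now (15) proves (8).

### 4.3. Near a source

Write $K=K_i$ and $W=2(T\setminus\{t_i\})$. Let $S'$ be the image of an optimal matching of $2T+t_i$. For points $\alpha,\beta$ whose distances from $t_i$ lie in $[\epsilon,1/K]$, define

$$g(t)=F(S',W+\alpha+\beta+t)\prod_{j\ne i}(t-t_j)^2,\qquad q(t)=\frac{(t-\alpha)(t-\beta)}{(t_i-\alpha)(t_i-\beta)}\cdot\frac{g(t)}{g(t_i)}.$$

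Then $q$ is a multiple of a polynomial (14), and $\int q\,\mathrm dx=a_i$.

By (12), moving both $\alpha$ and $\beta$ to $t_i$ changes $\log F$ by at most $2$. Hence (13) gives

$$g(t_i)\ge4h^2P_i\,e^{-H(t_i)-2}F_0,\qquad F(S'\setminus\{s\},W+\alpha+\beta)\le e^{\Gamma_0+2}F_0.$$

It follows from (15) that

$$\Big|\int q\,\mathrm dz-a_i\Big|\le\xi:=\frac{m\,e^{H(t_i)+\Gamma_0+4}}{2h^2\epsilon^2P_i}\,\delta.$$

Since $1/K\le|t_i-t_j|/4$ for $j\ne i$, (12) also gives $|(\log g)'|\le K$ on $T_{i,\epsilon}$.

First take $\alpha=t_i-\epsilon$ and $\beta=t_i+\epsilon$. Then $q\le e^{K\epsilon}$ on $T_{i,\epsilon}$ and $q\le0$ elsewhere, so

$$z(T_{i,\epsilon})\ge e^{-K\epsilon}(a_i-\xi)\ge a_i-a_iK\epsilon-\xi.$$

Next take $\alpha=\beta=t_i+1/K$. Then $q\ge0$ everywhere, and $q\ge(1-K\epsilon)^2e^{-K\epsilon}\ge1-3K\epsilon$ on $T_{i,\epsilon}$. Therefore

$$z(T_{i,\epsilon})\le\frac{a_i+\xi}{1-3K\epsilon}\le a_i+6a_iK\epsilon+2\xi.$$

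These two bounds prove (9).

### 4.4. The converse

The Jacobian of the $2k$ samples in $S_0$ with respect to the locations and amplitudes is nonsingular, because $F(S_0,2T)>0$ and all $a_i>0$. Add a small mass $\tau$ at $t$. By the implicit function theorem, we can adjust the original sources smoothly so that the samples in $S_0$ do not change. Call the resulting non-negative measure $z_\tau$.

The functional $\mathcal Lf=\frac{\mathrm d}{\mathrm d\tau}\int f\,\mathrm dz_\tau\big|_{\tau=0}$ equals $f(t)$ plus a combination of the values $f(t_i)$ and $f'(t_i)$. It annihilates $\phi_s$ for $s\in S_0$. For $s\notin S_0$, applying it to $q_{S_0\cup\{s\},2T}$ and using (13) gives

$$|\mathcal L\phi_s|=\frac{F(S_0\cup\{s\},2T+t)}{F(S_0,2T)}\prod_i(t-t_i)^2\le P(t)\,e^{-H(t)+\Gamma_0}.$$

Take $\tau=\delta e^{H(t)-E}/P(t)$. Every residual is then at most $e^{-4}\delta+O(\delta^2)$, which proves (10). ∎

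## 5. PROOFS OF THEOREMS 2 AND 3

Constants in this section may depend on the parameters in Conditions 1. We use the standard Laplace functional, Mecke formula and likelihood ratio of a Poisson process [19].

### 5.1. Recovery when the price is low

**Proposition 7.** *As $N=\log(1/\delta)\to\infty$,*

$$\mathbb P\big(D_0(\delta)>e^{-N^{2/3}/2}\big)\le e^{-(\kappa-o(1))\sqrt N}.$$

*Proof.* Call an event *negligible* if its probability is $O(e^{-A\sqrt N})$ for every $A$.

*Step 1: reduction to a finite problem.* Let $L=h\lceil N^{3/4}\rceil$ and $L'=L+N^{2/3}$. Keep the $m$ samples in $[-L,L]$ and the $k$ sources in $[-L',L']$. The expected total contribution of the other sources to these samples is $O(Le^{-N^{4/3}})$. By Markov's inequality it is at most $\delta$ outside a negligible event. Every solution of Program (3) then solves the finite problem with noise level $2\delta$.

Since $2\rho<1/h$ and $L'-L=o(L)$, Poisson tail bounds show that, with probability $1-O(e^{-cL})$, we have $1\le k<m/2$ and

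$$2\,|T\cap[\alpha,L']|<\frac{L-\alpha}h,\qquad 2\,|T\cap[-L',\beta]|<\frac{L+\beta}h \tag{16}$$

for all retained samples $\alpha\le0\le\beta$. We assume these properties. The quantities of Section 3 now refer to the finite problem, with $R=2L'$.

*Step 2: the error term.* Partition the line into blocks of length $b=(\log N)/(2h)$, and let $n_p$ count the retained sources in block $p$. For large $N$ we have $r\le N$. A pair of points whose block indices differ by $n$ then contributes at most $\log(1+N^{1-(|n|-1)_+})$ to (7). These bounds have sum $O(\log N)$ over $n\in\mathbb Z$, so the Cauchy–Schwarz inequality gives

$$E\le C\log N\,\Big(1+\sum_pn_p^2\Big).$$

Blocks with $n_p\le N^{1/10}$ contribute $O(N^{19/20})$ to the sum. The other blocks contribute at most $X^2$, where $X$ is their total number of sources. The $n_p$ are independent Poisson variables of mean at most $\rho b$, so for large $N$,

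$$\mathbb E\,N^{X/20}\le\Big(1+\sum_{n>N^{1/10}}\big(e\rho bN^{1/20}/n\big)^n\Big)^{O(L)}\le2.$$

Thus the event $X>\sqrt N(\log N)^{-2/3}$ is negligible. Outside it, $E=O(N(\log N)^{-1/3})=o(N)$.

*Step 3: close sources.* For each retained source put $Y_i=-\sum_{j\ne i}\log(1-e^{-h|t_i-t_j|})$. The Mecke formula gives

$$\mathbb E\sum_ie^{Y_i/2}\le2\rho L'\exp\Big(\rho\int\big[(1-e^{-h|t|})^{-1/2}-1\big]\mathrm dt\Big)=O(L).$$

Outside a negligible event, therefore, all $Y_i\le N^{3/5}$. In that case

$$P_i\ge e^{-2N^{3/5}},\qquad K_i\le CLe^{N^{3/5}}.$$

Set $\epsilon=e^{-N^{2/3}}$. If $t_i$ is the retained source nearest to $t$, then $|t-t_j|\ge|t_i-t_j|/2$ for every $j$. Hence, outside $\bigcup_iT_{i,\epsilon}$,

$$P(t)\ge(1-e^{-2h\epsilon})^2e^{-2N^{3/5}}=e^{-o(N)}.$$

*Step 4: the price.* Take an optimal increasing matching of the doubled sources. If the sample $0$ is unused, then $H(0)=0$. Suppose it is used.

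By optimality, no unused sample lies between a point and its assigned sample. There is an unused sample to the right of $0$. Otherwise, with $\alpha<0$ the largest unused sample, all $(L-\alpha)/h$ samples above $\alpha$ would be assigned to points above $\alpha$, contrary to (16). By symmetry there is also one to the left.

Let $\alpha<0<\beta$ be the nearest unused samples, and write $\ell=\beta-\alpha=(n+1)h$. The samples $\alpha+lh$, $1\le l\le n$, are assigned to points $u_1\le\dots\le u_n$ in $(\alpha,\beta)$. Suppose $j$ of these points are at most $0$. Move their assignments one sample to the left, and assign the new point $0$ to $\alpha+jh$. The extra cost is

$$c_-=(\alpha+jh)^2+\sum_{l\le j}\big[2h(u_l-\alpha)-(2l-1)h^2\big]=\alpha^2-2h\sum_{u_l\le0}|u_l|.$$

Moving the other assignments to the right instead costs $c_+=\beta^2-2h\sum_{u_l>0}u_l$.

Let $\Lambda$ be the tent function supported on $[\alpha,\beta]$ with peak $\Lambda(0)=1$, and let $p=|\alpha|\beta/\ell\le\ell/4$. Averaging the two options gives

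$$H(0)\le\frac{\beta c_-+|\alpha|c_+}{\ell}=p\Big(\ell-2h\sum_{l=1}^n(1-\Lambda(u_l))\Big)\le pZ,\qquad Z:=2h-\ell+4h\sum_{t_i\in T}\Lambda(t_i).$$

For fixed $\alpha$ and $\beta$, the Laplace functional and the equation for $\theta$ give

$$\log\mathbb E\,e^{\theta Z/(4h)}=\frac\theta2-\frac{\theta\ell}{4h}+\rho\ell\Big(\frac{e^\theta-1}\theta-1\Big)=\frac\theta2-\frac{J\ell}{4h}.$$

For $v>0$, Markov's inequality and the arithmetic–geometric mean inequality now yield

$$\mathbb P(pZ>v)\le\exp\Big(\frac\theta2-\frac{\theta v}{h\ell}-\frac{J\ell}{4h}\Big)\le e^{\theta/2-\kappa\sqrt v}. \tag{17}$$

*Step 5: conclusion.* Fix $\gamma\in(0,1)$. Apply (17) with $v=(1-\gamma)N$ to all $O(L^2)$ pairs $(\alpha,\beta)$. Outside an event of probability $O(L^2e^{-\kappa\sqrt{(1-\gamma)N}})$, the conclusions of Steps 1–3 hold and $H(0)\le(1-\gamma)N$. Since $H$ is $2R$-Lipschitz on $[-L',L']$, we then have $H\le(1-\gamma)N+o(N)$ on $[-2h,2h]$.

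Theorem 5 now gives, for every solution $z$,

$$z\Big([-h,h]\setminus\bigcup_iT_{i,\epsilon}\Big)\le e^{-\gamma N+o(N)},$$

$$|z(T_{i,\epsilon})-a_i|\le CLe^{N^{3/5}}\epsilon+e^{-\gamma N+o(N)}\qquad\text{if }|t_i|\le2h.$$

A test function for $d_0$ is bounded by $h$, and on $T_{i,\epsilon}$ it differs from its value at $t_i$ by at most $\epsilon$. Summing over the $O(L)$ sources gives $d_0(z,x)\le\sqrt\epsilon$ for large $N$. As $\gamma$ is arbitrary, the proposition follows. ∎

### 5.2. Congested stretches

Fix $\gamma\in(0,1/4)$. For large $\ell$, put

$$Q=[-\ell/2,\ell/2],\qquad S_\ell=h\mathbb Z\cap[-\ell,\ell],\qquad v=\frac{J\ell^2}{4\theta}.$$

Then $\kappa\sqrt v=J\ell/(2h)$ and $v<\ell^2/4$. In this subsection $T=\{t_1<\dots<t_k\}$ denotes only the sources in $Q$, and $M$ refers to the samples $S_\ell$. Call $T$ *congested* if the following hold.

1. We have $1\le k\le3\ell/(4h)$, and every unit interval contains at most $\log\ell$ sources.
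2. The sources are at least $\ell^{-2}$ from each other and from the ends of $Q$.
3. For some $i$, $M(2T)-M(2T-t_i)\ge(1-\gamma)v$.

**Lemma 8.** *The probability that $T$ is congested is at least $e^{-(\kappa+o(1))\sqrt v}$ as $\ell\to\infty$.*

*Proof.* Let $\widetilde{\mathbb P}$ be the Poisson law on $Q$ with intensity $\rho e^{\theta\Lambda(t)}$, where $\Lambda(t)=1-2|t|/\ell$. The equation for $\theta$ gives

$$\rho\int_0^1e^{\theta w}\,\mathrm dw=\frac1{2h},\qquad\rho\int_0^1we^{\theta w}\,\mathrm dw=\frac{\theta-1+\lambda}{2h\theta}.$$

Under $\widetilde{\mathbb P}$, the log-likelihood ratio $\theta\sum_i\Lambda(t_i)-\rho\int_Q(e^{\theta\Lambda}-1)$ therefore has mean $J\ell/(2h)=\kappa\sqrt v$ and variance $O(\ell)$. It suffices to show that $T$ is congested with $\widetilde{\mathbb P}$-probability tending to one.

The new intensity is bounded above and below, and $k$ has mean $\ell/(2h)$. So with probability tending to one, Properties 1 and 2 hold, and there are sources within $\sqrt\ell$ of $0$ and of both ends of $Q$. The two variables

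$$Z_\pm=4h\sum_{\pm t_i>0}\Big(\frac\ell2-|t_i|\Big)-\frac{\ell^2}4$$

have mean $v$ and variance $O(\ell^3)$. Both are therefore $(1+o(1))v$ with probability tending to one.

Write $2T$ as $u_1\le\dots\le u_n$, optimally matched to $s_1<\dots<s_n$. Let $u_j$ be a point nearest to $0$, and suppose first that $s_j\ge u_j$. Remove $u_j$ and assign $u_{l+1}$ to $s_l$ for $j\le l<n$. Since $s_l\ge u_j+(l-j)h$, the saving is

$$(u_n-s_n)^2+2\sum_{l=j}^{n-1}\int_{u_l}^{u_{l+1}}(s_l-t)\,\mathrm dt\ \ge\ 2h\sum_{l>j}(u_n-u_l)-(u_n-u_j)^2.$$

The right side is $Z_++O(\ell^{3/2})$. If $s_j<u_j$, the mirror argument saves at least $Z_-+O(\ell^{3/2})$. Either way Property 3 holds. ∎

Divide $Q$ and $[a_-,a_+]$ into subintervals of lengths between $\ell^{-5}/2$ and $\ell^{-5}$. The *cell* of $Q$ is the product of these subintervals that contains

$$\omega=(t_1,\dots,t_k,a_1,\dots,a_k)\in\mathbb R^{2k}.$$

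A cell is *congested* if it contains a point whose locations are congested.

**Lemma 9.** *Let the noise be uniform with $\delta\ge e^{-(1-2\gamma)v}$, and let $\hat z_j$, $j\in\mathbb Z$, be any estimators. Condition on $x$ outside $Q$ and on the cell of $Q$, and suppose this cell is congested. Then, with conditional probability $1-O(1/\ell)$, we have $d_j(\hat z_j,x)\ge\ell^{-12}$ for some $j$ with $|jh|\le\ell$.*

*Proof.* Let $\mathcal C$ be the cell, and fix $\omega_0\in\mathcal C$ with congested locations. We construct a volume-preserving flow that moves a source while barely changing the samples $Y_s(\omega)=\sum_ja_j\phi_s(t_j)$.

*Step 1: Jacobian minors.* For $S'\subset S_\ell$ with $|S'|=2k$, the Jacobian determinant of $(Y_s)_{s\in S'}$ has absolute value

$$A(S')=F(S',2T)\prod_ja_j\prod_{j<j'}(t_j-t_{j'})^4.$$

For $|S'|=2k-1$, the minor omitting the variable $t_i$ has absolute value

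$$A_i(S')=F(S',2T-t_i)\prod_{j\ne i}\frac{a_j}{(t_i-t_j)^2}\prod_{j<j'}(t_j-t_{j'})^4.$$

The minor omitting $a_i$ is $\pm a_i\,\partial_{t_i}A_i(S')$.

By (12) and Properties 1 and 2, each partial derivative of $\log A$ and $\log A_i$ is $O(\ell^3)$ on $\mathcal C$. There are $O(\ell)$ coordinates, so $A$ and $A_i$ are constant on $\mathcal C$ up to a factor $1+O(1/\ell)$.

Choose $i$ and $S^*$ to maximize $A_i(S^*)$ at $\omega_0$, and call the maximum $A^*$. By (13), Property 3 and $P_j\le1$, at $\omega_0$ we have

$$A(S')/A^*\le2ha_+\,e^{-(1-\gamma)v+\Gamma(2T)}\qquad\text{whenever }|S'|=2k. \tag{18}$$

Here $\Gamma(2T)=O(\ell\log^3\ell)=o(v)$ by (11).

*Step 2: the flow.* Define a vector field $X$ by

$$X\cdot\nabla f=\frac1{A^*}\det\big(\nabla f,\ (\nabla Y_s)_{s\in S^*}\big).$$

It is divergence-free because the form $\bigwedge_{s\in S^*}\mathrm dY_s$ is closed. Its flow $\psi_\tau$ therefore preserves Lebesgue measure. For large $\ell$, throughout $\mathcal C$,

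$$|X\cdot\nabla t_i|\ge\tfrac12,\qquad\|X\|_\infty\le C\ell^3,\qquad\sum_{s\in h\mathbb Z}|X\cdot\nabla Y_s|\le e^{-(1-2\gamma)v}. \tag{19}$$

The first two bounds follow from Step 1 and the maximality of $A^*$. In the third, the terms with $s\in S^*$ vanish, and the other terms with $s\in S_\ell$ are controlled by (18). The remaining samples are at least $\ell/2$ from $Q$, so together they contribute $\ell^{O(1)}e^{-\ell^2/4}$.

Let $\mathcal C'$ consist of the points of $\mathcal C$ farther than $C\ell^{-7}$ from its boundary. It has relative volume $1-O(1/\ell)$. For $\omega\in\mathcal C'$, the points

$$\omega_n=\psi_{n\ell^{-11}}(\omega),\qquad1\le n\le\lfloor\ell\rfloor,$$

remain in $\mathcal C$, and their $i$th source locations differ pairwise by at least $\ell^{-11}/2$.

Let $jh$ be a sample nearest to the $i$th source of $\omega_0$. Test two of the corresponding measures against a tent of height and half-width $\ell^{-11}/2$, centred at the $i$th source of one of them. By Property 2 this tent meets no other source. The two measures are therefore at $d_j$-distance at least $a_-\ell^{-11}/2>2\ell^{-12}$.

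*Step 3: indistinguishability.* Let $\sigma(\omega)$ be the probability that $d_j(\hat z_j,x)<\ell^{-12}$ when the sources in $Q$ are given by $\omega$. A single estimate can meet this tolerance for at most one of the $\omega_n$. By (19), the total variation distance between the laws of the data under $\omega$ and $\omega_n$ is at most

$$\frac1{2\delta}\sum_s|Y_s(\omega_n)-Y_s(\omega)|\le\ell^{-10}.$$

Hence $\sum_n\sigma(\omega_n)\le2$ for every $\omega\in\mathcal C'$.

Integrate this inequality over $\mathcal C'$. Each map $\omega\mapsto\omega_n$ preserves volume, and its image fills all but a fraction $O(1/\ell)$ of $\mathcal C$. So the Lebesgue average of $\sigma$ on $\mathcal C$ is $O(1/\ell)$. By Conditions 1, the conditional density of $\omega$ on $\mathcal C$ is constant up to a factor $1+O(\ell^{-4})$. The lemma follows. ∎

### 5.3. Proof of Theorem 2

The constraint at $s=0$ gives

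$$D_0(\delta)\le2he^{h^2}\Big(\int\phi_0\,\mathrm dx+\delta\Big),$$

and the right side has finite moments of every order. Proposition 7 and Hölder's inequality, with an arbitrarily large exponent, give

$$\mathbb ED_0(\delta)\le e^{-(\kappa-o(1))\sqrt{\log(1/\delta)}}.$$

Under uniform noise, a draw from the conditional law of $x$ given the data is an estimator that almost surely solves Program (3). Thus $B(\delta)\le\mathbb ED_0(\delta)$.

For the lower bound, choose $\ell$ so that $(1-2\gamma)v=\log(1/\delta)$. Given an estimator $\hat z$, define $\hat z_j$ by translating pixel $j$ to the origin, applying $\hat z$, and translating back. By stationarity, $\mathbb E\,d_j(\hat z_j,x)=\mathbb E\,d_0(\hat z,x)$. Summing over $|jh|\le\ell$ and applying Lemmas 8 and 9 gives

$$(2\ell/h+1)\,\mathbb E\,d_0(\hat z,x)\ge\tfrac12\,\ell^{-12}e^{-(\kappa+o(1))\sqrt v},$$

uniformly in $\hat z$. Letting $\delta\to0$ and then $\gamma\to0$ proves (5). ∎

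### 5.4. Proof of Theorem 3

For the first part, $D_j(\delta)$ is nondecreasing in $\delta$, so we may take $N=\log(1/\delta)=(1+\gamma)(\log m/\kappa)^2$. By Proposition 7 and a union bound, $D_j(\delta)\le e^{-N^{2/3}/2}$ for all $1\le j\le m$, except with probability at most $m^{1-\sqrt{1+\gamma}+o(1)}$. This probability tends to zero, and $e^{-N^{2/3}/2}\le m^{-A}$ for large $m$.

For the second part, use Section 5.2 with $\gamma/4$ in place of $\gamma$, and choose $\ell$ so that $v=(1-\gamma/4)(\log m/\kappa)^2$. Then $\ell$ is of order $\log m$, and $\delta$ satisfies the hypothesis of Lemma 9.

The field contains at least $cm/\ell$ disjoint lattice translates of $[-\ell,\ell]$. By Lemma 8, the corresponding translates of $Q$ have congested cells independently, each with probability at least $m^{-\sqrt{1-\gamma/4}-o(1)}$. So at least one does with probability tending to one.

The event that a given translate is the first to have a congested cell is determined by its cell and by $x$ outside it. Lemma 9 therefore applies to this first translate. With probability tending to one, some pixel has error at least $\ell^{-12}\ge(\log m)^{-13}$. ∎
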